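\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}

\begin{document}

\title{Rounding That Reveals Only the Sum:\\ The Exact Cost of Private Quantization in Secure Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Secure aggregation adds integers, so clients in federated learning quantize their gradients before encrypting them. The sum of the quantized values can reveal more than the sum of the gradients. We ask how accurately a client can round if the distribution of the decrypted aggregate may depend only on the real sum. We show that the optimal worst-case mean squared error is exactly one squared quantization step, four times that of stochastic rounding. This holds for any number $h\ge2$ of honest clients and any input interval containing four consecutive grid points. Three points are not enough. The optimum is attained by a band-limited construction known from secure relaying, and our contribution is a converse over all quantizers. We also determine the value of statistical leakage: with unrestricted inputs and total variation leakage $\varepsilon$, the optimal error is $1-\Theta(\varepsilon^{1/(3h)})$, with absolute constants. Finally, we combine the optimal quantizer with linear gradient compression, and extend the lower bounds to vector quantizers, public dithers and pairwise keys exchanged at setup.
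\end{abstract}

\section{Introduction}

In federated learning (FL), secure aggregation allows a central node to obtain the sum of the clients' gradients and nothing else~\cite{bonawitz}. Hosseini, Chen and Khisti~\cite{hck} implement it with threshold homomorphic encryption. After a single setup phase, each client sketches its gradient with a shared random matrix, maps the sketch to integers, and encrypts the result. A client does not need to know who else takes part in the round. The map to integers is either nearest rounding or the sign function.

This map lies outside the cryptographic guarantee. Encryption hides everything except the sum of the plaintexts, but that sum is not a function of the aggregate gradient. The pairs $(2,-1)$ and $(\frac12,\frac12)$ have the same total, while their signs add to $0$ and $2$. Nearest rounding separates $(0.4,0.4)$ from $(0.8,0)$. Examples with two clients are the relevant ones: in~\cite{hck}, a round may have $k$ participants, of whom $k-2$ collude with the central node.

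We therefore ask for the most accurate quantizer whose aggregate reveals only the real sum. Measuring error in squared quantization steps, we prove that the optimum is exactly $1$. Stochastic rounding has worst-case error $\frac14$, so recovering its accuracy requires halving the step, which is one more bit of resolution. The converse uses only five input values and allows each client its own quantizer. We then show that leakage $\varepsilon$ among $h$ honest clients lowers the optimum on the real line by an amount between $\frac14\varepsilon^{1/(3h)}$ and $36\varepsilon^{1/(3h)}$. Thus a constant saving at leakage $2^{-\lambda}$ is possible precisely when $h=\Omega(\lambda)$.

Among related works, Feigenbaum et al.~\cite{feigenbaum} observed that securely computing an approximation can leak more than computing the exact value. Our requirement is their functional privacy, applied to local quantization. Leakage from sums of signs is studied experimentally in~\cite{sign}. Dithered schemes such as~\cite{hegazy} control the error distribution after averaging over randomness that the central node knows, which is a different requirement. Rounding with a discrete Gaussian of parameter $\sigma$ is approximately private: convolution estimates as in~\cite{peikert,kls} give leakage of order $e^{-\pi^2\sigma^2}$ for two clients. Its error grows linearly in $\lambda$ and is about $9$ at $\lambda=128$. Differences of Poisson variables, used for differential privacy in~\cite{skellam}, are exactly closed under addition, but encoding the input in their rates gives an error that grows with the input range.

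The closest work is that of Vatedka, Kashyap and Thangaraj~\cite{vkt} on untrusted wireless relays. They obtain perfect secrecy by sampling, on lattice cosets, a density whose characteristic function has compact support. This condition also underlies Widrow's quantization theory~\cite{widrow}. Within this family, variance is minimized by the kernel of Bohman~\cite{bohman}, or by its radial analogue when the support is a ball~\cite{egr}. Our perfectly private quantizer is their construction with a real shift, and we claim no novelty for it. They also rule out finitely supported encoders. To our knowledge, neither the optimal error over all quantizers nor its dependence on the leakage has been determined before. The difficulty is that privacy does not force a quantizer to be band-limited, as the Poisson example shows.

Section~\ref{sec:back} collects background, and Section~\ref{sec:model} gives the model and the main theorem. Section~\ref{sec:scheme} describes the quantizer, and Section~\ref{sec:analysis} proves the lower bounds. Gradient compression is treated in Section~\ref{sec:fl} and shared randomness in Section~\ref{sec:shared}. The longest proof is in the Appendix.

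\section{Background}\label{sec:back}

\subsection{Notation}
We normalize the quantization step to $1$. A \emph{quantizer} on $I\subseteq\R$ assigns to each $x\in I$ an integer random variable $Q(x)$ with finite second moment, whose law depends measurably on $x$. Its \emph{error} on $I$ is $\sup_{x\in I}\E(Q(x)-x)^2$. We do not require it to be unbiased. We write
\begin{equation}
\phi_x(t)=\E\, e^{it(Q(x)-x)},
\end{equation}
which is twice continuously differentiable in $t$. Laws at total variation distance at most $\varepsilon$ have characteristic functions that differ by at most $2\varepsilon$. A Poisson variable of mean $\mu$ is denoted by $\Poi(\mu)$.

\subsection{The Bohman Kernel}
Convolving $\sqrt{2/\pi}\,\cos(t)\,\mathbf 1_{|t|\le\pi/2}$ with itself gives
\begin{equation}
B(t)=\Big(1-\frac{|t|}{\pi}\Big)\cos t+\frac{\sin|t|}{\pi}\quad(|t|\le\pi),\qquad B(t)=0\quad(|t|>\pi).
\end{equation}
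This is the characteristic function of the density~\cite{bohman}
\begin{equation}\label{eq:f}
f(y)=\frac{4\cos^2(\pi y/2)}{\pi^2(1-y^2)^2},\qquad f(\pm1)=\frac14 .
\end{equation}
On $[0,\pi]$ we have $B'(t)=-(1-t/\pi)\sin t$. Hence $B'(0)=0$, $B''(0)=-1$, and
\begin{equation}\label{eq:edge}
|B'(\pi-w)|\le\frac{w^2}{\pi},\qquad 0\le B(\pi-w)\le\frac{w^3}{3\pi}\qquad(0\le w\le\pi).
\end{equation}

\section{System Model}\label{sec:model}

Each client holds a real number, such as one entry of its sketch, and submits a quantized value. We treat the encryption layer as ideal, so that it discloses only the sum of the submitted integers. The central node uses this sum as its estimate of the real sum. Reduction modulo the plaintext modulus is discussed in Section~\ref{sec:fl}.

\paragraph{Threat Model and Assumptions}
The central node is semi-honest and may collude with some clients. After subtracting their plaintexts, it holds the sum of $h\ge2$ honest plaintexts. Until Section~\ref{sec:shared}, the clients use independent randomness.

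\paragraph{Privacy Goals}
The honest sum should not distinguish input lists with the same total.

\begin{definition}
Quantizers $Q_1,\dots,Q_h$ are \emph{$\varepsilon$-private} on $I$ if, whenever $x_i,x_i'\in I$ and $\sum_i x_i=\sum_i x_i'$, the laws of $\sum_iQ_i(x_i)$ and $\sum_iQ_i(x_i')$ are within total variation distance $\varepsilon$. Let $v_h(\varepsilon,I)$ be the infimum of the error on $I$ over quantizers $Q$ such that $h$ independent copies of $Q$ are $\varepsilon$-private on $I$.
\end{definition}

\paragraph{Baseline}
Unbiased rounding to the two neighbouring integers has error $\frac14$, and the input $\frac12$ shows that no quantizer does better. For the pairs $(0,1)$ and $(\frac12,\frac12)$, however, its sums are at distance $\frac12$. On $[-M,M]$, the difference $\Poi(\frac{M+x}2)-\Poi(\frac{M-x}2)$ of independent variables is $0$-private, because Poisson rates add. Its error is $M$.

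Our main result identifies the optimum.

\begin{theorem}\label{thm:main}
Let $h\ge2$.
\begin{enumerate}
\item[(a)] If the interval $I$ contains four consecutive integers, then $v_h(0,I)=1$. Moreover, $v_h(\varepsilon,I)\to1$ as $\varepsilon^{1/h}\to0$. In contrast, $v_h(0,[-1,1])\le\frac34$.
\item[(b)] For every $\varepsilon\in[0,1]$,
\begin{equation}
1-36\,\varepsilon^{1/(3h)}\;\le\; v_h(\varepsilon,\R)\;\le\;1-\tfrac14\,\varepsilon^{1/(3h)} .
\end{equation}
\end{enumerate}
\end{theorem}

For example, $v_2(2^{-128},\R)>0.99998$. The proof is completed in Section~\ref{sec:proof}.

\section{Sum-Private Rounding}\label{sec:scheme}

For $|\theta|\le1$, let $b=1+\theta/\pi$ and define $Q^\theta$ by
\begin{equation}\label{eq:Q}
\Pr[Q^\theta(x)=n]=b\,f\big(b(n-x)\big),\qquad n\in\Z .
\end{equation}
The case $\theta\le0$ is the construction of~\cite{vkt}. A positive $\theta$ trades privacy for accuracy.

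\begin{theorem}\label{thm:scheme}
Equation~\eqref{eq:Q} defines an unbiased quantizer on $\R$ with variance $(1+\theta/\pi)^{-2}$ at every input. Any $h\ge2$ copies are $0$-private if $\theta\le0$, and are $3h\theta^{3h}$-private if $\theta>0$.
\end{theorem}

\begin{proof}
The function $x\mapsto\sum_n bf(b(n-x))e^{it(n-x)}$ is continuous and $1$-periodic. Computing its Fourier coefficients gives
\begin{equation}\label{eq:poisson}
\phi_x(t)=\sum_{\ell\in\Z}B\Big(\frac{t+2\pi\ell}{b}\Big)e^{2\pi i\ell x}.
\end{equation}
For $|t|\le\pi-\theta$ the terms with $\ell\ne0$ vanish, so $\phi_x(t)=B(t/b)$. Second moments are finite because $f(y)=O(y^{-4})$. The value and first two derivatives at $t=0$ now give the total mass, the mean and the variance.

For inputs with total $z$, the sum of the outputs has characteristic function $e^{itz}\prod_i\phi_{x_i}(t)$. If $\theta\le0$, this equals $e^{itz}B(t/b)^h$ on the full period $[-\pi,\pi]$, which proves $0$-privacy.

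Let $\theta>0$. For two input lists with total $z$, let $g(n)$ be the difference of the two probability mass functions, and put
\[
G(t)=\sum_n g(n)e^{it(n-z)}=\prod_i\phi_{x_i}(t)-\prod_i\phi_{x_i'}(t).
\]
Within $[-\pi+\theta,\pi+\theta]$, this vanishes except at $t=\pi+\tau$ with $|\tau|\le\theta$. There, \eqref{eq:edge} and~\eqref{eq:poisson} give
\[
|\phi_x|\le\frac{(\theta-\tau)^3+(\theta+\tau)^3}{3\pi}\le\theta^3,\qquad
|\phi_x'|\le\frac{(\theta-\tau)^2+(\theta+\tau)^2}{\pi}\le2\theta^2 .
\]
Thus $|G|\le2\theta^{3h}$ and $|G'|\le4h\theta^{3h-1}$. Parseval's identity for $G$ and $G'$ yields
\[
\sum_n\big(1+\theta^2(n-z)^2\big)g(n)^2\le\frac{\theta}{\pi}(4+16h^2)\theta^{6h}\le\frac{17h^2}{\pi}\theta^{6h+1}.
\]
Also $\sum_n(1+\theta^2(n-z)^2)^{-1}\le1+\pi/\theta\le(1+\pi)/\theta$. By the Cauchy--Schwarz inequality, $\sum_n|g(n)|\le5h\theta^{3h}$. The total variation distance is half of this sum.
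\end{proof}

\section{Analysis}\label{sec:analysis}

Both lower bounds examine frequencies near $\pi$, which describe the parity of the output. They start from the fact that an odd integer has square at least $1$.

\begin{lemma}\label{lem:parity}
Let $Z$ be an integer random variable with characteristic function $\phi$ and $\E Z^2\le1-\gamma$, where $0<\gamma\le1$. Then
\begin{equation}
\re\phi(\pi+\tau)-\phi(\pi)\cos\tau\ge\frac{\gamma\tau^2}{3}\qquad(0<\tau\le\sqrt\gamma).
\end{equation}
\end{lemma}

\begin{proof}
Let $Y=(1-(-1)^Z)(\cos\tau-\cos\tau Z)$. We have $Y\ge0$ when $|Z|\le\pi/\tau$, and $Y\ge-\tau^2$ always. Chebyshev's inequality gives $\E Y\ge-\tau^4/\pi^2$. Expanding $\E Y$, we obtain
\[
\re\phi(\pi+\tau)-\phi(\pi)\cos\tau=\E Y+\E\cos\tau Z-\cos\tau
\ge-\frac{\tau^4}{\pi^2}+\frac{\gamma\tau^2}{2}-\frac{\tau^4}{24}.
\]
The claim follows from $\tau^2\le\gamma$ and $\pi^{-2}+\frac1{24}<\frac16$.
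\end{proof}

\subsection{Perfect Privacy}

\begin{theorem}\label{thm:perfect}
Let $h\ge2$ and $J=\{0,\frac12,1,2,3\}$. If $Q_1,\dots,Q_h$ are $0$-private on $J$, then at least one of them has error at least $1$ on $J$.
\end{theorem}

\begin{proof}
Suppose that all errors are at most $1-\gamma$, with $\gamma>0$. For an integer $n\in J$, Lemma~\ref{lem:parity} applies to $Q_i(n)-n$. Its characteristic function at $\pi+\tau$ is therefore not $o(\tau^2)$. By Taylor's theorem it equals $c\tau^m(1+o(1))$ as $\tau\downarrow0$, with $c\ne0$ and $m\in\{0,1,2\}$. We call $m$ its order. In particular, all these functions are nonzero for small $\tau>0$.

Let $\phi_x$ and $\psi_x$ belong to clients $1$ and $2$, and evaluate them at $\pi+\tau$ for such $\tau$. Give the other clients input $0$ and cancel their factors. Privacy then states that $\phi_x\psi_y$ depends only on $x+y$. Put $\zeta(\tau)=\psi_1/\psi_0$. From $\phi_{n+1}\psi_0=\phi_n\psi_1$ we get
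\begin{equation}\label{eq:geom}
\phi_n(\pi+\tau)=\phi_0(\pi+\tau)\,\zeta(\tau)^n,\qquad n=0,1,2,3 .
\end{equation}
The orders of $\phi_3$ and $\phi_0$ differ by three times the difference of the orders of $\psi_1$ and $\psi_0$. They also differ by at most $2$. Hence $\psi_1$ and $\psi_0$ have equal order, and $\zeta(\tau)$ has a finite limit $\zeta_0\ne0$.

We claim that $\zeta_0<0$. The identities $\phi_{1/2}\psi_0=\phi_0\psi_{1/2}$ and $\phi_{1/2}\psi_{1/2}=\phi_0\psi_1$ give $\zeta=(\phi_{1/2}/\phi_0)^2$. So $|\phi_{1/2}|$ is comparable to $\tau^m$, where $m\le2$ is the order of $\phi_0$. Since $\phi_{1/2}$ is twice continuously differentiable, $\phi_{1/2}/\phi_0$ tends to $\phi_{1/2}^{(m)}(\pi)/\phi_0^{(m)}(\pi)$. This ratio is purely imaginary, because
\[
\phi_x^{(m)}(\pi)=i^me^{-i\pi x}\,\E\big[(-1)^{Q_1(x)}(Q_1(x)-x)^m\big].
\]
Its square $\zeta_0$ is therefore negative.

Fix $\tau\in(0,\sqrt\gamma]$ so small that~\eqref{eq:geom} holds and $\zeta=\zeta(\tau)$ has negative real part. Then
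\[
(w-\zeta)(w-\bar\zeta)(w-\zeta_0)=\sum_{n=0}^3c_nw^n
\]
has positive coefficients. Taking the limit in~\eqref{eq:geom} gives $\phi_n(\pi)=\phi_0(\pi)\zeta_0^n$. Thus the sequence
\[
y_n=\re\phi_n(\pi+\tau)-\phi_n(\pi)\cos\tau
\]
is a linear combination of $\zeta^n$, $\bar\zeta^n$ and $\zeta_0^n$, and so $\sum_nc_ny_n=0$. But every $y_n$ is positive by Lemma~\ref{lem:parity}, a contradiction.
\end{proof}

\begin{remark}
If every $h$ out of $N$ clients are $0$-private on $[0,3]$, then at most $h-1$ clients have error below $1$. This count is sharp. Let $h-1$ clients use $Q^\theta$ with $\theta>0$, and let the others use $Q^{-\theta}$. By~\eqref{eq:poisson}, no factor $\phi_x(t)$ depends on its input when $|t|\le\pi-\theta$. On the rest of $[-\pi,\pi]$, the factor of $Q^{-\theta}$ vanishes.
\end{remark}

\subsection{Statistical Privacy}

Total variation distance does not control derivatives of characteristic functions, so the preceding proof gives no rate. We work instead with the following quantity.

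\begin{definition}
The \emph{defect} of a quantizer on $I$ is the supremum of $|\phi_x(t)\phi_y(t)-\phi_{x'}(t)\phi_{y'}(t)|$ over $t\in\R$ and $x,y,x',y'\in I$ with $x+y=x'+y'$.
\end{definition}

\begin{lemma}\label{lem:defect}
If $h$ copies of $Q$ are $\varepsilon$-private on $I$, then the defect of $Q$ is at most $2\varepsilon^{2/h}$.
\end{lemma}

\begin{proof}
Fix $t$ and let $A=\sup_x|\phi_x(t)|$. The difference in question is at most $2A^2$, which suffices if $A\le\varepsilon^{1/h}$. Otherwise, give the remaining $h-2$ clients inputs that approach the supremum. Privacy bounds the difference by $2\varepsilon/A^{h-2}\le2\varepsilon^{2/h}$.
\end{proof}

\begin{theorem}\label{thm:robust}
Let $M$ be a positive integer. A quantizer with defect at most $\kappa_0$ on $[0,M]$ has error at least $1-32(\kappa_0+2/M)^{1/6}$ on $[0,M]$.
\end{theorem}

The proof is in the Appendix. It shows that an error below this bound forces the averaged characteristic function to be small on the same side of every positive multiple of $\pi$. A test function whose high frequencies lie in these gaps then contradicts the assumed error.

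\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

For (a), translate inputs and outputs by an integer so that $I\supseteq[0,3]$. Theorems~\ref{thm:scheme} and~\ref{thm:perfect} give $v_h(0,I)=1$, and hence $v_h(\varepsilon,I)\le1$.

If the limit statement failed, there would be a sequence of quantizers with $\varepsilon^{1/h}\to0$ and errors at most $1-\gamma$, for a fixed $\gamma>0$. Their laws at the five inputs of $J$ are tight, so they converge along a subsequence. The limit has error at most $1-\gamma$ by Fatou's lemma, and defect $0$ by Lemma~\ref{lem:defect}. Two copies of it are then $0$-private on $J$, contradicting Theorem~\ref{thm:perfect}.

On $[-1,1]$, the quantizer $\Poi(\frac{1+x}4)-\Poi(\frac{1-x}4)$ is $0$-private. Its mean squared error is $\frac12+\frac{x^2}4\le\frac34$.

For the lower bound in (b), combine Lemma~\ref{lem:defect} with Theorem~\ref{thm:robust}, let $M\to\infty$, and use $32\cdot2^{1/6}<36$. For the upper bound, take $\theta=\frac12\varepsilon^{1/(3h)}$ in Theorem~\ref{thm:scheme}. The leakage is at most $3h\,8^{-h}\varepsilon\le\varepsilon$. The error satisfies $(1+\theta/\pi)^{-2}\le1-\theta/2$, since the left side is convex and the inequality holds at $\theta=0$ and $\theta=\frac12$. \hfill$\square$

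\section{Private Rounding of Compressed Gradients}\label{sec:fl}

The random linear compressor of~\cite{hck} uses a shared $s\times d$ matrix $\mathbf\Phi$. Its entries are i.i.d., symmetric and $\{0,\pm1\}$-valued, with $\alpha$ nonzero entries per column on average. Let $\delta=(d/s+1+1/\alpha)^{-1}$ and $\beta=\delta/\alpha$. It is shown there that $\mathcal F(\mathbf x)=\beta\mathbf\Phi^T\mathbf\Phi\mathbf x$ satisfies $\E\|\mathcal F(\mathbf x)-\mathbf x\|_2^2\le(1-\delta)\|\mathbf x\|_2^2$. Algorithm~\ref{alg} adds private rounding with step $\Delta$ to a round with $n$ participants. The error-feedback residual is computed from the unrounded sketch, so an individual client's rounding noise is never reused.

\begin{algorithm}[h]
\caption{One round of compressed aggregation with private rounding}\label{alg}
\begin{algorithmic}
\STATE \textbf{Client $i$}, with scaled gradient $\mathbf g_i$ and residual $\mathbf e_i$:
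\STATE \quad $\mathbf x_i=\mathbf g_i+\mathbf e_i$, \quad $\mathbf u_i=\mathbf\Phi\mathbf x_i/\Delta$, \quad $\mathbf e_i\gets\mathbf x_i-\mathcal F(\mathbf x_i)$
\STATE \quad sample $\mathbf z_i=Q^0(\mathbf u_i)$ independently in each entry, and encrypt $\mathbf z_i \bmod p$
\STATE \textbf{Central node:}
\STATE \quad obtain $\mathbf z=\sum_i\mathbf z_i$ by threshold decryption, and output $\beta\Delta\mathbf\Phi^T\mathbf z/n$
\end{algorithmic}
\end{algorithm}

\begin{proposition}
Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item In every round, let $\mathbf u$ be the sum of the honest participants' real sketches. Replace their total contribution by $Q^0(\mathbf u)+Q^0(\mathbf 0)+\dots+Q^0(\mathbf 0)$, with one independent term per honest participant. The joint law of all decrypted vectors and models is unchanged.
\item If the sum is taken over $\Z$, the output is $\frac1n\sum_i\mathcal F(\mathbf x_i)$ plus noise with conditional mean zero and expected squared norm $\delta^2\Delta^2d/(\alpha n)$.
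\item If $\|\mathbf u_i\|_\infty\le M$ for all $i$ and $p>2(nM+w)$ with $w>0$, then each entry wraps around modulo $p$ with probability at most $n/w^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Given the clients' current states, the replacement preserves the law of the sum by Theorem~\ref{thm:scheme}, and hence its law modulo $p$. The honest rounding randomness affects later rounds only through this sum, so the first claim follows by induction. Given the sketches, the entries of $\sum_i(\mathbf z_i-\mathbf u_i)$ are independent with mean $0$ and variance $n$. The second claim follows from $\E\|\mathbf\Phi\|_F^2=\alpha d$, and the third from Chebyshev's inequality.
\end{proof}

Thus rounding adds no leakage, however many entries and rounds there are. This assumes exact sampling. A sampler within total variation distance $\xi$ of~\eqref{eq:Q} gives leakage at most $2h\xi$ per entry.

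\section{Vector Quantizers and Shared Randomness}\label{sec:shared}

Without privacy, subtracting a public dither reduces the error to $\frac1{12}$. With perfect privacy, neither dithering nor joint quantization of the entries helps. Privacy for vectors is defined as for scalars.

\begin{corollary}
Let $\omega$ be a common public seed, and let $\omega_1,\dots,\omega_h$ be i.i.d.\ public seeds independent of it. Suppose that $(\omega,\omega_i)$ determines, by a common rule, a quantizer $\mathbf Q_i:[0,8]^s\to\Z^s$ and an offset $\mathbf c_i\in\R^s$. If $\mathbf Q_1,\dots,\mathbf Q_h$ are $0$-private for every value of the seeds, then
\[
\sup_{\mathbf x}\E\|\mathbf Q_i(\mathbf x)-\mathbf c_i-\mathbf x\|_2^2\ge s,
\]
where the expectation includes the seeds.
\end{corollary}

\begin{proof}
Restrict to inputs $(x,\dots,x)$ and to one output coordinate, and fix the seeds. Means and variances of independent variables add. Privacy therefore implies that the change in a client's mean, or variance, from input $x$ to $x+y$ depends only on $y$. Both functions are measurable, so they are affine. Hence $D_i(x)=\E(Q_i(x)-c_i-x)^2$ is convex.

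Call client $i$ exceptional if $D_i(0)+D_i(8)<2$. Then $D_i<1$ on $[0,4]$ or on $[4,8]$. Regard $x+c_i$ as the input and translate input and output by an integer. This gives a quantizer with error below $1$ on $[0,3]$, and such shifts preserve privacy. By Theorem~\ref{thm:perfect}, the $h$ clients are never all exceptional. Given $\omega$, these events are independent and equally likely, so each has probability zero. Thus $D_i(0)+D_i(8)\ge2$ almost surely. Averaging over the seeds and summing over the coordinates proves the claim.
\end{proof}

The setup phase of~\cite{hck} could also give each pair of clients a secret seed. If two clients know that they are aggregated together, they can use a uniform $\omega\in[0,1)$ and send $\lfloor x+\omega\rfloor$ and $\lceil y-\omega\rceil$. Each has error $\frac14$, and the sum is distributed as $\lceil x+y-\omega\rceil$. In a large network, this gain disappears when clients do not know the other participants.

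\begin{corollary}
Let $N$ clients share independent secret seeds $\omega_{ij}=\omega_{ji}$. Let $Q_i(x)$ depend only on $x\in\R$, the seeds of client $i$ and its own coins. Suppose that for all $i\ne j$, the law of $Q_i(x)+Q_j(y)$ varies by at most $\varepsilon$ in total variation among inputs with the same sum. Then some client has error at least $1-32(2\varepsilon+4/N)^{1/6}$. Here laws and errors are averaged over the seeds.
\end{corollary}

\begin{proof}
Let $Q$ run a uniformly chosen client with fresh seeds. Its error is at most the largest error of a client. Put $U_j=e^{it(Q_j(x)-x)}$ and $V_l=e^{it(Q_l(y)-y)}$, so that $\phi_x\phi_y=N^{-2}\sum_{j,l}\E U_j\,\E V_l$. For $j\ne l$, the variables $U_j$ and $V_l$ are independent given $\omega_{jl}$. Hence
\[
|\E U_jV_l-\E U_j\,\E V_l|\le\tfrac12\Var\E[U_j\mid\omega_{jl}]+\tfrac12\Var\E[V_l\mid\omega_{jl}].
\]
The seeds are independent, so Bessel's inequality gives $\sum_{l\ne j}\Var\E[U_j\mid\omega_{jl}]\le1$, and likewise for $V_l$. Accounting also for the $N$ diagonal terms, $\phi_x\phi_y$ is within $2/N$ of $N^{-2}\sum_{j\ne l}\E U_jV_l$. The defect of $Q$ is therefore at most $2\varepsilon+4/N$. Apply Theorem~\ref{thm:robust} with $M\to\infty$.
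\end{proof}

\section{Conclusion}

A quantizer whose aggregate reveals only the real sum has worst-case mean squared error at least one squared step, once its input interval contains four grid points. The sampled Bohman kernel attains this value and is compatible with linear sketching and threshold encryption. On the real line, leakage $\varepsilon$ among $h$ honest clients saves $\Theta(\varepsilon^{1/(3h)})$. On a fixed bounded interval containing four grid points, we proved that the saving tends to zero but did not determine its rate. Our bounds concern plaintexts that are read as estimates of the inputs. Encodings with a nonlinear decoder remain to be studied.

\appendices
\section{Proof of Theorem~\ref{thm:robust}}

Let $\kappa=\kappa_0+2/M$. Suppose that the error is $1-\gamma$ with $32\kappa^{1/6}<\gamma\le1$. Put $\eta=\gamma/40$. Since $32^3>20\cdot40^2$, we have
\begin{equation}\label{eq:small}
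\sqrt\kappa\le\gamma\eta^2/20 .
\end{equation}

\textbf{Step 1: Averaging over integer shifts.}
For $x\in[0,1)$, replace $\phi_x$ by $\frac1M\sum_{m=0}^{M-1}\phi_{x+m}$, and extend with period $1$ in $x$. The new $\phi_x$ is the characteristic function of a law on $\Z-x$ with second moment at most $1-\gamma$. Moreover,
\begin{equation}\label{eq:mult}
|\phi_x\phi_y-\phi_{x'}\phi_{y'}|\le\kappa\qquad\text{whenever }x+y\equiv x'+y'\pmod 1 .
\end{equation}
To see this, take representatives in $[0,1)$, so that $x+y=x'+y'+j$ with $|j|\le1$. Match the term $(m,m')$ of the first product with the term $(m+j,m')$ of the second. Matched terms differ by at most $\kappa_0$, and at most a fraction $1/M$ of each product is unmatched.

The function $F(t)=\int_0^1\phi_x(t)\,dx$ is the characteristic function of a real variable $X$ with $\E X^2\le1-\gamma$. Since the law behind $\phi_x$ is supported on $\Z-x$,
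\[
F(t+2\pi\ell)=\int_0^1\phi_x(t)e^{-2\pi i\ell x}\,dx .
\]
Multiply $\phi_x\phi_y-\phi_{x+y}\phi_0$ by $e^{-2\pi i\ell y}$ and integrate over $[0,1]^2$. For $\ell\ne0$ the second term integrates to zero, so
\begin{equation}\label{eq:pack}
|F(t)F(t+2\pi\ell)|\le\kappa\qquad(t\in\R,\ \ell\in\Z\setminus\{0\}).
\end{equation}

Next we use the Fourier argument for linearity testing~\cite{bchks}. Fix $t$ with $A=\sup_x|\phi_x(t)|>0$. If $x_1+x_2+x_3\equiv3x$, two applications of~\eqref{eq:mult} give $|\phi_{x_1}\phi_{x_2}\phi_{x_3}-\phi_x^3|\le2\kappa A$. The average of the triple product over $x_1,x_2$ is $\sum_\ell F(t+2\pi\ell)^3e^{6\pi i\ell x}$. By Parseval's identity, its modulus is at most $A^2\max_\ell|F(t+2\pi\ell)|$. Taking the supremum over $x$ gives
\begin{equation}\label{eq:large}
\max_\ell|F(t+2\pi\ell)|\ge A-2\kappa/A .
\end{equation}

\textbf{Step 2: One-sided gaps.}
The number $\phi_0(\pi)$ is real and $\phi_{1/2}(\pi)$ is purely imaginary. By~\eqref{eq:mult} their squares differ by at most $\kappa$, so $|\phi_0(\pi)|\le\sqrt\kappa$. Let $\tau\in[\eta,\sqrt\gamma]$. Then $\sqrt\kappa\le\gamma\tau^2/20$ by~\eqref{eq:small}, and Lemma~\ref{lem:parity} gives $|\phi_0(\pi+\tau)|\ge\frac{17}{60}\gamma\tau^2$. By~\eqref{eq:large},
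\[
\max_{\ell\text{ odd}}|F(\pi\ell+\tau)|\ge\Big(\frac{17}{60}-\frac{3}{170}\Big)\gamma\tau^2\ge\frac{\gamma\tau^2}{4}>\sqrt\kappa .
\]
For odd $\ell$, consider the sets $\{\tau\in[\eta,\sqrt\gamma]:|F(\pi\ell+\tau)|>\sqrt\kappa\}$. They are relatively open, they cover the interval, and they are disjoint by~\eqref{eq:pack}. By connectedness, a single odd index $\ell_0$ attains the maximum throughout the interval.

We also have $|F(\tau)|\ge1-\tau^2/2\ge\gamma\tau^2/4$. Apply~\eqref{eq:pack}, comparing odd indices with $\ell_0$ and even indices with $0$. This gives $|F(\pi\ell+\tau)|\le4\kappa/(\gamma\tau^2)$ for all $\ell\notin\{0,\ell_0\}$. Let $\sigma\in\{\pm1\}$ have the sign opposite to $\ell_0$. Since $|F|$ is even,
\begin{equation}\label{eq:gap}
|F(\pi\ell+\sigma\tau)|\le\frac{4\kappa}{\gamma\tau^2}\qquad(\ell\ge1,\ \eta\le\tau\le\sqrt\gamma).
\end{equation}

\textbf{Step 3: A test function.}
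Let $a=\pi+3\sigma\eta\in(3,3.3)$ and $R(y,u)=\sin(\eta y)/\eta+\sin(u)/a$. We claim that
\begin{equation}\label{eq:R}
|R(y,ay)|\ge-\cos(ay)-2\eta\qquad(|y|\le1/\eta).
\end{equation}
By symmetry assume $y\ge0$, and write $u=ay$. First, $u+\sin u\ge-\pi\cos u$. For $u\ge\pi$ this holds because the left side is at least $\pi$. For $u\le\pi$ it follows from
\[
\pi-u-\sin u=\int_u^\pi(1+\cos w)\,dw\le\pi(1+\cos u).
\]
If $u\le2\pi$, then $y\le2.1$ and $\sin(\eta y)/\eta\ge y-\eta^2y^3/6\ge y-\eta$. So $R\ge-(\pi/a)\cos u-\eta$, and~\eqref{eq:R} follows from $|\pi/a-1|\le\eta$. If $u>2\pi$, then $\sin(\eta y)\ge\frac56\eta y$ gives $R\ge(5\pi/3-1)/a>1$. This proves the claim.

Let $L=\lceil6/\sqrt\gamma\rceil\le7/\sqrt\gamma$, and let $\langle\cdot\rangle$ denote the mean over a period in $u$. We use the classical Fej\'er--Korovkin kernel, centred at $\pi$:
\[
W(u)=\frac2L\Big|\sum_{j=1}^{L-1}\sin\Big(\frac{\pi j}{L}\Big)e^{ij(u-\pi)}\Big|^2 .
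\]
It is an even, nonnegative trigonometric polynomial of degree $L-2$, with
\[
\langle W\rangle=1,\qquad\langle W(u)(1+\cos u)\rangle=1-\cos(\pi/L)\le5/L^2 .
\]
Its Fourier coefficients have modulus at most $1$, so $W\le2L$. Define
\[
P(y,u)=W(u)\big[R(y,u)^2+1+2\cos u+4\eta\big].
\]
The bracket is always at least $-1$. When $u=ay$ and $|y|\le1/\eta$, it is nonnegative by~\eqref{eq:R} and $R^2+1\ge2|R|$. Chebyshev's inequality therefore gives
\begin{equation}\label{eq:lower}
\E P(X,aX)\ge-2L\eta^2\ge-0.01\gamma .
\end{equation}

\textbf{Step 4: Fourier expansion.}
Write $P(y,u)=\sum_{|\ell|\le L}\sum_{|j|\le2}p_{\ell j}e^{i\ell u+ij\eta y}$. The terms with $\ell=0$ add up to $P_0(y)=\langle P(y,\cdot)\rangle$. Using $\langle W\sin u\rangle=0$ and $\sin^2u\le2(1+\cos u)$, we get
\[
P_0(y)\le\frac{\sin^2\eta y}{\eta^2}-1+\Big(2+\frac2{a^2}\Big)\frac5{L^2}+4\eta\le y^2-1+\frac{15}{L^2}+4\eta .
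\]
Hence $\E P_0(X)\le-\gamma+\frac{15}{36}\gamma+\frac1{10}\gamma\le-0.48\gamma$.

The Fourier coefficients of the bracket have absolute sum at most $(1/\eta+1/a)^2+3+4\eta\le2/\eta^2$. Thus $\sum_j|p_{\ell j}|\le2/\eta^2$ for every $\ell$. For $1\le\ell\le L$ and $|j|\le2$,
\[
\ell a+j\eta=\pi\ell+\sigma\tau,\qquad\tau=(3\ell+\sigma j)\eta\in[\ell\eta,5L\eta]\subseteq[\eta,\sqrt\gamma].
\]
So~\eqref{eq:gap} bounds $|F(\ell a+j\eta)|$ by $4\kappa/(\gamma\ell^2\eta^2)$. The same bound holds for negative $\ell$, since $|F|$ is even. By~\eqref{eq:small}, the terms with $\ell\ne0$ contribute at most
\[
2\sum_{\ell\ge1}\frac2{\eta^2}\cdot\frac{4\kappa}{\gamma\ell^2\eta^2}\le\frac{27\kappa}{\gamma\eta^4}\le0.07\gamma
\]
to $\E P(X,aX)$. It follows that $\E P(X,aX)\le-0.41\gamma$, which contradicts~\eqref{eq:lower}. \hfill$\square$

\end{document}
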